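\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,enumitem}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\mis}{\mathrm{mis}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Ward, Average or Single Linkage:\\ How Short Can the Time Series Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual consistency proofs for linkage clustering of $N$ time series wait until every within-cluster sample correlation exceeds every between-cluster one. For a correlation gap $\Delta$, this takes a length $T$ of order $\Delta^{-2}\log N$. We determine the lengths that are actually needed to misplace a vanishing fraction of the series, in a Gaussian block model with a market factor and with $T$ at least polylogarithmic in $N$. Single Linkage needs $T\Delta^2$ of order $\log N$. Average Linkage succeeds if and only if $T\Delta^2\to\infty$. Ward's method succeeds if and only if $T\Delta^2\log N\to\infty$, with or without the market factor. Adding assets thus lengthens the window for the first algorithm, leaves it unchanged for the second, and shortens it for the third.
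\end{abstract}

\section{Introduction}

Hierarchical clustering of a sample correlation matrix is a standard way of finding assets that move together \cite{mantegna}. The user chooses a linkage rule and a window length $T$, and wants $T$ short because correlations drift. Marti, Andler, Nielsen and Donnat \cite{marti} asked how short it can be. They introduced the Hierarchical Correlation Block Model (HCBM) and proved consistency through \emph{separability conditions}, which rule out every wrong merge. In their simulations Ward's method converges before Average Linkage, which converges before Single Linkage. Their theory does not account for this order: it gives the last two algorithms the same bound, and Ward a worse one. They left open how to tell the algorithms apart, and how to describe the curves of equal accuracy in terms of $N$, $T$ and the correlations.

Related guarantees also assume a strong separation. Borysov et al.\ \cite{borysov} study linkage algorithms on Gaussian mixtures of growing dimension. Gray et al.\ \cite{gray} analyse Average Linkage on dot products when the largest entrywise error is below half the gap. Gro{\ss}wendt et al.\ \cite{grs} show that Ward recovers clusters whose centres are several radii apart. For similarities with independent noise \cite{bala}, Ghoshdastidar et al.\ \cite{gpl} show that exact recovery by Single Linkage needs a signal-to-noise ratio of order $\sqrt{\log N}$. Weaker signals are handled in \cite{ckmm,gpl} by transforming the similarities or by supplying pure initial clusters. Bunea et al.\ \cite{bunea} find the minimax rate of variable clustering and attain it, for a few balanced blocks, by semidefinite programming. That method needs far fewer observations than those studied here. Our subject is the unmodified greedy algorithms used in practice.

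We answer both questions of \cite{marti} up to constants, for Gaussian returns and the Pearson coefficient, with accuracy measured by the fraction of misplaced assets. Table~\ref{tab} summarises Theorems~\ref{ward}--\ref{single}. The three algorithms have three different thresholds, in the order seen in the simulations. Ward's method can succeed while $T\Delta^2\to0$, when a single sample correlation says almost nothing about whether its two assets share a block.

\begin{table}[h]
\centering
\caption{Results with a market factor, a gap $\Delta$ and $T\ge(\log N)^{16}$. Errors are given up to constant factors and additive $o(1)$ terms. Lengths are necessary and sufficient up to constant factors. The last row also holds without a market factor.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & expected error & length for a small fixed error $\delta$\\ \hline
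Single & drops from a constant to $0$ at $T\Delta^2\asymp\log N$ & $\Delta^{-2}\log N$\\ \hline
Average & $\exp(-\Theta(T\Delta^2))$ & $\Delta^{-2}\log(1/\delta)$\\ \hline
Ward & $\exp(-\Theta(\Delta\sqrt{T\log N}))$ & $\Delta^{-2}\log^2(1/\delta)/\log N$\\ \hline
\end{tabular}
\end{table}

The mechanism is as follows. A greedy merge picks the best of about $N$ candidates, at $\sqrt{2\log N}$ standard deviations in the tail of the noise. A shift of $\Delta\sqrt T$ standard deviations there changes the odds by $\exp(\Theta(\Delta\sqrt{T\log N}))$. On the other hand, assets whose sample correlation with the market happens to be high look close to all the others. They are hubs, in the sense of \cite{hubs}. Hubs capture Single Linkage at once, and they capture Average Linkage when its clusters become large. They only change the timing of Ward's merges.

The difficulty is that, at these lengths, a positive fraction of the merges is wrong, and each merge depends on all the earlier ones. We therefore follow the whole run. Section~\ref{methods} gives each cluster a deadline by which it should have been merged. Section~\ref{small} shows, by leaving one cluster out, that few clusters miss their deadline, and that those which meet it are nearly pure. Section~\ref{rates} derives the three thresholds.

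\section*{Notations}

\begin{itemize}[noitemsep]
\item $L=\log N$, $\varepsilon=\sqrt{L/T}$, and $\theta=\Delta\sqrt{TL}=\Delta L/\varepsilon$
\item $c,C$ are positive constants that depend only on $K,\kappa$ below and may change from line to line
\item $N$ is large, limits are as $N\to\infty$, and $T,\rho,\Delta$ may depend on $N$
\item $A,B$ are sets of assets, of sizes $a,b$
\item $u_A,s_A,n_A,\alpha_A,\beta_A$ are the averages over $A$ of $u_i,s_i,n_i,\alpha_i,\beta_i$
\item $x^+=\max(x,0)$, $x^-=\max(-x,0)$, and $\bar\Phi$ is the standard normal tail
\item $\E_{\cE}[X]=\E[X\mathbf 1_{\cE}]$
\end{itemize}

\section{The correlation block model}

\subsection{Blocks and the market factor}

Fix $K\ge2$ and $\kappa\in(0,1)$. The $N$ assets are divided into blocks $G_1,\dots,G_K$. Their returns at $T$ dates are i.i.d.\ Gaussian vectors, and distinct assets $i\in G_k$, $j\in G_l$ have correlation $\rho_{ij}=R_{kl}$. We assume throughout that, for some $\Delta>0$,
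\begin{equation}\tag{H}
|G_k|\ge\kappa N,\qquad R_{kk}=\rho\le1-\kappa,\qquad R\succeq\Delta I,\qquad R_{kl}\ge\rho-\Delta/\kappa,\qquad T\ge L^{16}.
\end{equation}
In particular $\Delta\le\rho-R_{kl}\le\Delta/\kappa$ for $k\ne l$, and $\varepsilon\le L^{-15/2}$.

An HCBM with correlations $0\le\rho_0<\dots<\rho_h=\rho$ at its successive levels has this form, with $\Delta=\rho_h-\rho_{h-1}$, if $\rho_h-\rho_0\le\Delta/\kappa$. The $G_k$ are then its finest blocks. We say that there is a \emph{market factor} if $\rho\ge\kappa$. For small $\Delta$, this means that all the assets share a correlation of constant order.

Let $\sigma^2=1-\rho$ and $\Omega=\max(1,\sqrt{\rho L})$. Choose $\beta^{(1)},\dots,\beta^{(K)}\in\mathbb R^K$ with Gram matrix $R$, and put $\beta_i=\beta^{(k)}$ for $i\in G_k$. If $p_A$ is the vector of block proportions in $A$, then
\begin{equation}\label{beta}
\Delta|p_A-p_B|^2\le|\beta_A-\beta_B|^2\le2\Delta/\kappa .
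\end{equation}

\subsection{Geometry of the Pearson coefficient}

After centring and scaling, the series of asset $i$ is $X_i=F\beta_i+\sigma Z_i\in\mathbb R^{T-1}$. Here the $(T-1)\times K$ matrix $F$ and the vectors $Z_i$ have independent standard normal entries. The Pearson coefficient is $\hat\rho_{ij}=\ip{u_i}{u_j}$, where $u_i=X_i/|X_i|$.

Let $P$ be the projection on the column space of $F$. We identify this space with $\mathbb R^K$ through the isometry $F(F^\top F)^{-1/2}$. Its complement has dimension $d=T-1-K$. Split $u_i$ into a \emph{signal} $s_i=Pu_i$ and a \emph{noise} $n_i=u_i-s_i$, and set
\[
y_A=a|n_A|^2,\qquad \alpha_i=|s_i|^2-\rho=\sigma^2-y_i,\qquad Y(A,B)=\sqrt d\,\frac{\ip{n_A}{n_B}}{|n_A||n_B|}.
\]
Put $\chi_i=|Z_i-PZ_i|^2$, and let $\cF$ be generated by $F$ and all the $PZ_i$ and $\chi_i$. The $s_i$ and $y_i$ are $\cF$-measurable. Given $\cF$, the $n_i$ have independent uniform directions. Rotating together all the $n_i$ with $i\in A$ gives:
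\begin{itemize}
\item[(R)] Given $\cF$, the Gram matrix of $(n_i)_{i\in A}$ and the data outside $A$, the direction of $n_A$ is uniform.
\end{itemize}
We write $Y$ for $\sqrt d$ times a coordinate of a uniform unit vector. Its density is proportional to $(1-x^2/d)^{(d-3)/2}$. This density is at most $Ce^{-(1-3/d)x^2/2}$, and is equivalent to the normal density for $|x|\le C\sqrt L$.

Let $\cE_0\in\cF$ be the event that $\|F^\top F/T-I\|\le C\varepsilon$ and that every $i$ satisfies
\begin{equation}\label{goodi}
|PZ_i|\le C\sqrt L,\qquad|\chi_i/T-1|\le C\varepsilon .
\end{equation}
For $C$ large, $\Prob(\cE_0)\ge1-N^{-2}$.

\begin{prop}[Fluctuations of the signal]\label{signal}\leavevmode
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\Prob(|s_i-\beta_i|>x)\le Ce^{-cTx^2}$ for all $x>0$, and $|s_i-\beta_i|\le C\varepsilon$ on $\cE_0$.
\item Let $\rho L\ge1$, and condition on $F$ as in $\cE_0$. The law of $\log y_i$ restricted to the event \eqref{goodi} has density at most $C\sqrt{T/\rho}$.
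\item For $i\ne j$, $\Prob(|y_i-y_j|\le C/\sqrt{TL})\ge c/\Omega$.
\item If $\rho\ge\kappa$, then $\alpha_i=2\sigma^2T^{-1/2}(\tau\xi_i+O_p(1))$ uniformly in $i$, where $\tau^2=\rho-\rho^2/2$. The $\xi_i$ are $\cF$-measurable, i.i.d.\ and asymptotically standard normal, and $\Prob(\pm\xi_i>x\sqrt{2L})=N^{-x^2+o(1)}$ for fixed $x>0$.
\end{enumerate}
\end{prop}

\begin{proof}
We have
\[
|X_i|^2=|F\beta_i+\sigma PZ_i|^2+\sigma^2\chi_i,\qquad s_i=\frac{(F^\top F)^{1/2}\beta_i+\sigma PZ_i}{|X_i|},\qquad y_i=\frac{\sigma^2\chi_i}{|X_i|^2}.
\]
Normal and $\chi^2$ tail bounds give (a).

Let $\gamma_i$ be the coordinate of $Z_i$ along $F\beta_i$, and freeze the other coordinates. In the setting of (b), $|F\beta_i|\asymp\sqrt{\rho T}\gg\sqrt L$. Hence $-\partial\log y_i/\partial\gamma_i\asymp\sqrt{\rho/T}$ for $|\gamma_i|\le C\sqrt L$, which gives (b).

If $\rho L\ge1$, then with probability at least $1/2$ both $y_i$ and the value of $y_j$ at $\gamma_j=0$ are within $C\sqrt{\rho/T}$ of $\sigma^2$, and the derivative estimate applies to $j$. The event in (c) then holds for $\gamma_j$ in a subinterval of $[-C,C]$ of length $c/\Omega$. If $\rho L<1$, (c) follows from (a) and $|\alpha_i|\le2\sqrt\rho\,|s_i-\beta_i|+|s_i-\beta_i|^2$.

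A first-order expansion of $y_i$ on $\cE_0$ gives (d), with $\tau\xi_i=\sigma\sqrt\rho\,\gamma_i-\rho(\chi_i-d)/(2\sqrt d)$. This is distributed as a normalised sum of $d$ i.i.d.\ variables with exponential moments. By Cram\'er's theorem \cite{petrov}, its tails are asymptotically normal in the range $o(d^{1/6})$, which contains $C\sqrt L$.
\end{proof}

\section{Clustering methods}\label{methods}

\subsection{The three algorithms}

Each algorithm starts from singletons and repeatedly merges the two clusters with the least linkage value $D$, called the \emph{height} of the merge. Ties are broken by a fixed order on pairs of sets. As in \cite{marti}, we apply the Lance--Williams formulas to $(1-\hat\rho_{ij})/2=|u_i-u_j|^2/4$. Up to increasing affine maps, this gives
\[
D^{\rm Single}=-\max_{i\in A,\,j\in B}\ip{u_i}{u_j},\qquad D^{\rm Average}=-\ip{u_A}{u_B},\qquad D^{\rm Ward}=\frac{ab}{a+b}|u_A-u_B|^2 .
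\]
A \emph{node} is a cluster that appears during the run.

\begin{defn}[Error of a dendrogram]
$\displaystyle\err=\frac1N\sum_{k=1}^K\ \min_{U\ \rm node}|U\triangle G_k|\in[0,1]$.
\end{defn}

Our lower bounds therefore hold however the dendrogram is cut. Our upper bounds use explicit cuts. The \emph{plurality block} of a set $A$ is a block most represented in it, and $\mis(A)$ is the number of assets of $A$ outside that block.

A merge $v$ joins $A_v$ and $B_v$, of sizes $a_v\le b_v$. A function of two sets, evaluated at $(A_v,B_v)$, gets the subscript $v$. Let $\mathcal P(h)$ be the partition after all merges of height at most $h$, and put $w(A,B)=\frac{ab}{a+b}|s_A-s_B|^2$. We use four elementary facts.
\begin{enumerate}[label=(F\arabic*)]
\item Heights are nondecreasing along the run, because the three linkages are reducible \cite{murtagh}. Distinct clusters of $\mathcal P(h)$ have $D>h$.
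\item If $S$ is a union of current clusters, the merges made so far in $S$ are the first merges of the run on $S$ alone. Indeed each was the best available in $S$. So the sibling of a node $A$ is a node of the run on $A^c$. If $A\in\mathcal P(h)$, then $\mathcal P(h)\setminus\{A\}$ is the partition of that run at height $h$.
\item A binary tree with $n$ leaves has at most $n/j$ merges with $a_v\ge j$, since they are the branch points of the subtree of nodes of size at least $j$. Summing over dyadic ranges gives $\sum_{a_v\ge j}\sqrt{a_v}\le Cn/\sqrt j$.
\item The merges inside a node $A$ satisfy $\sum_vw_v=\sum_{i\in A}|s_i-s_A|^2=a^{-1}\sum_{\{i,j\}\subset A}|s_i-s_j|^2$.
\end{enumerate}

\begin{prop}[Uniform bounds on the noise]\label{uniform}
On an event $\cE\subset\cE_0$ of probability $1-O(N^{-2})$,
\begin{align}
\Big|\big|\textstyle\sum_ix_in_i\big|^2-\sigma^2\Big|&\le C(\varepsilon\sqrt a+\varepsilon^2a)&&\text{if $|x|=1$ and $x$ has at most $a$ nonzero entries,}\tag{U1}\\
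|\ip{n_A}{n_B}|&\le C\varepsilon(a^{-1/2}+\varepsilon)&&\text{if $A,B$ are disjoint and $a\le b$,}\tag{U2}\\
|\ip{n_A}{n_B}|&\le C\varepsilon(b^{-1/2}+\varepsilon)&&\text{if $B$ is a node of the run on $A^c$.}\tag{U3}
\end{align}
\end{prop}

\begin{proof}
With probability at least $1-2e^{-t^2/2}$, a $d\times a$ standard Gaussian matrix maps every unit vector to one of norm within $\sqrt a+t$ of $\sqrt d$ \cite{ds}. Take $t=C\sqrt{aL}$ and a union bound over supports. Since $|X_i|=\sqrt d(1+O(\varepsilon))$ on $\cE_0$, we get (U1). It implies (U2), by polarisation if $\varepsilon^2b\le1$ and by Cauchy--Schwarz otherwise. The run on $A^c$ has at most $2N$ nodes. By (R) and a union bound, $|Y(A,B)|\le C\sqrt{aL}$ for all $A$ and all such nodes $B$. Then $|\ip{n_A}{n_B}|\le C\min(1,\varepsilon\sqrt a)(a^{-1/2}+\varepsilon)(b^{-1/2}+\varepsilon)$, which gives (U3).
\end{proof}

A set is \emph{small} if its size is at most $L^5$, and a merge is small if its result is. The maximal small nodes are the \emph{atoms}; they partition the assets. A set is \emph{regular} if $|y_A/\sigma^2-1|\le L^{-2}$. On $\cE$, all small sets are regular.

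\subsection{Merging conditions without separability}

Until Section~\ref{secsingle}, the algorithm is Ward or Average Linkage. Let $\Gamma=\Omega$ for Ward and $\Gamma=1$ for Average Linkage. Define $z$ and $g$ by
\[
\bar\Phi(z)=\Gamma/N,\qquad g=z\sqrt d/\sigma^2,\qquad\text{so that}\qquad z^2\sim2L,\quad g\varepsilon\asymp L,\quad g\Delta\asymp\theta .
\]

\begin{defn}[Lateness]
The lateness of a set $A$ at height $h$ is
\[
\lambda_A(h)=z^2+g(h-y_A)\quad\text{(Ward)},\qquad\lambda_A(h)=z^2+ga(h+|s_A|^2)\quad\text{(Average)}.
\]
For a node $A$, we write $\lambda_A$ for its lateness at the height where it joins its sibling.
\end{defn}

The deadline $\lambda_A(h)=0$ is the height at which $A$ could merge with about a fraction $\Gamma/N$ of its randomly rotated copies. For Ward, the fluctuations of the $y_i$ spread the deadlines over $\Omega$ units of lateness, so about $N/\Omega$ assets compete at a time. This explains the choice of $\Gamma$.

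For disjoint $A,B$, define $\iota=|a-b|/(a+b)$, $\zeta=z(z-Y(A,B)^+)$ and
\begin{equation}\label{psi}
\psi(A,B)=2g\frac{ab}{a+b}\ip{n_A}{n_B}=\sqrt{1-\iota^2}\ \frac{\sqrt{y_Ay_B}}{\sigma^2}\ zY(A,B).
\end{equation}
A bar denotes a weighted mean, as in $\overline{\lambda}=(b\lambda_A+a\lambda_B)/(a+b)$. For a merge $v$, put
\[
x_v=1+\overline{\lambda^+},\qquad r_v=x_v+\zeta_v^- .
\]
Finally, we give each pair the weight
\[
f(A,B)=e^{-\zeta-|\zeta|/2}\,\varphi\big(g\log(y_A/y_B)\big),
\]
where $\varphi(\nu)=(1+|\nu|)^{-2}$ for Ward and $\varphi=1$ for Average Linkage.

\begin{prop}[Merging condition]\label{merge}\leavevmode
\begin{enumerate}[label=(\alph*),noitemsep]
\item $D(A,B)-h$ is a positive multiple of $z^2-\overline{\lambda(h)}+gw(A,B)-\psi(A,B)$.
\item If $h=D(A,B)$, then $\lambda_{A\cup B}(h)\le\lambda_A(h)+\lambda_B(h)-z^2$.
\item On $\cE$, every small merge $v$ satisfies
\begin{equation}\label{key}
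gw_v+\tfrac12z^2\iota_v^2+\overline{|\lambda|}\le2r_v,\qquad f_v\ge\exp(r_v/4-Cx_v).
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
(a) On expanding, the expression equals $g(D-h)$ for Ward and $2g\frac{ab}{a+b}(D-h)$ for Average Linkage.

(b) For Ward, $y_{A\cup B}=y_A+y_B-\frac{ab}{a+b}|n_A-n_B|^2\ge y_A+y_B-h$. For Average Linkage, use $(a+b)|s_{A\cup B}|^2\le a|s_A|^2+b|s_B|^2$.

(c) By (a), \eqref{psi} and regularity,
\[
z^2-\overline\lambda+gw=\psi\le(1+L^{-2})(1-\iota^2/2)(z^2-\zeta).
\]
Hence $\zeta^+\le x$ and $gw+z^2\iota^2/2-\overline\lambda\le1+2\zeta^-$. Adding $2\overline{\lambda^+}$ gives the first inequality. Also $-\zeta-|\zeta|/2=\zeta^-/2-3\zeta^+/2\ge r/2-2x$, which settles the second one for Average Linkage. For Ward, the first inequality gives
\[
g|\log(y_A/y_B)|\le C|\lambda_A-\lambda_B|\le Crb/a .
\]
Either $b\le2a$, or $\iota\ge1/3$ and then $b/a\le L^5\le Cr^5$. So $\varphi\ge cr^{-12}\ge c'e^{-r/4}$, and we conclude since $x\ge1$.
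\end{proof}

By \eqref{key}, two clusters that are on time and have different signals can only merge with a large weight. The next section shows that large weights and late clusters are both rare.

\section{Consistency of the small clusters}\label{small}

\subsection{Counting the possible clusters}

For any set $A$, let $\Pi(A)$ be the product of the $f_v$ over the merges of the run on $A$ alone. It is a function of $\cF$ and of the Gram matrix of $(n_i)_{i\in A}$. Put $\Pi^*(A)=\Pi(A)\big(1+\sum_Bf(A,B)\big)$, where $B$ ranges over the nodes of the run on $A^c$.

\begin{prop}\label{count}
For $a\le L^5$, $\ \sum_{|A|=a}\E_{\cE_0}[\Pi^*(A)]\le NC^a$.
\end{prop}

\begin{proof}
We have $(z-t/z)^2/2\ge z^2/2-t$ and $e^{-z^2/2}/z\asymp\Gamma/N$. So $\zeta=z(z-Y^+)$ has density at most $C(\Gamma/N)e^{(1-3/d)t}$ at $t<z^2$, and its remaining mass is at $z^2$. Hence $\E e^{-\zeta-|\zeta|/2}\le C\Gamma/N$.

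Fix $A$ and a binary tree on $A$. Condition on $F$ and on the data outside $A$, and fix a node $B$ of the run on $A^c$. Apply (R) from the root downwards. It shows that $Y(A,B)$ and the $a-1$ values $Y_v$ of the tree are i.i.d.\ copies of $Y$, independent of $\cF$. Each exponential factor thus contributes $C\Gamma/N$.

We claim that, given these values, each factor $\varphi$ contributes $C/\Gamma$. This is clear if $\Gamma=1$. Otherwise, for a vertex $S$ of the tree, let $\mu_S$ be the law of $g\log y_S$, weighted by the factors $\varphi$ inside $S$ and by the indicators of \eqref{goodi} for $i\in S$. At a leaf it has mass at most $1$ and density at most $C/\Gamma$, by Proposition~\ref{signal}(b). If $S$ has children $S',S''$, then for a fixed angle $y_S$ is homogeneous of degree one in $(y_{S'},y_{S''})$. So $g\log y_S=g\log y_{S'}+H(\nu)$ for some function $H$ of $\nu=g\log(y_{S'}/y_{S''})$. By independence, the densities satisfy
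\[
\mu_S(t)=\int\mu_{S'}(t-H(\nu))\,\mu_{S''}(t-H(\nu)-\nu)\,\varphi(\nu)\,d\nu .
\]
Since $\int\varphi=2$, induction shows that $\mu_A$ has mass at most $(2C/\Gamma)^{a-1}$ and density at most $\frac12(2C/\Gamma)^a$. The mass bound handles the factors inside $A$. The density bound handles them together with the factor for $B$. This proves the claim.

Summing over at most $2N$ nodes $B$, each tree contributes at most $C^aN^{1-a}$. There are $\binom Na(2a-3)!!\le(2N)^a$ choices of the set and the tree.
\end{proof}

\subsection{Few clusters are late}

\begin{prop}[Avoiding many directions]\label{slepian}
Let $e_1,\dots,e_n\in\mathbb R^d$ be unit vectors with $\ip{e_j}{e_k}\le C\varepsilon$ for $j\ne k$, and let $\omega$ be a uniform unit vector. For $0\le x\le z$,
\[
\Prob\big(\max_j\sqrt d\ip{\omega}{e_j}\le x\big)\le\exp\big(-n\bar\Phi(x+3/z)\big)+N^{-L^5}.
\]
\end{prop}

\begin{proof}
Write $\omega=G/|G|$ with $G$ standard Gaussian. Outside an event of probability $e^{-d/(2z^4)}$, we have $|G|\le\sqrt d(1+z^{-2})$. The event in question then implies $\max_j\ip G{e_j}\le x+1/z$.

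By Slepian's inequality \cite{slepian}, raising the correlations of a Gaussian vector raises the probability that its maximum is below a given level. So we may replace $\ip G{e_j}$ by $\sqrt\varrho\,\gamma_0+\sqrt{1-\varrho}\,\gamma_j$, with $\varrho=C\varepsilon$ and independent standard normal $\gamma_j$. We have $\sqrt\varrho\,\gamma_0\ge-1/z$ except with probability $e^{-1/(2z^2\varrho)}\le e^{-cL^{13/2}}$. In that case $\max_{j\ge1}\gamma_j\le x+3/z$, which has probability at most $\exp(-n\bar\Phi(x+3/z))$.
\end{proof}

\begin{prop}[Lateness has an exponential tail]\label{late}
For $a\le L^5$ and $t\ge0$,
\[
\E_\cE\,\#\{\text{nodes $A$ of size $a$ with }\lambda_A\ge t\}\le C\,\frac\Omega\Gamma\,a^{K+5}N\exp\big(-\tfrac13\min(t,z^2/2)\big).
\]
\end{prop}

\begin{proof}
We may assume $10\le t\le z^2/2$. Call a node \emph{critical} if its lateness is at least $t$ and that of each proper descendant is less than $t$. Nodes of equal size are disjoint, and each node to be counted contains a critical one. It is therefore enough to bound the expected number of critical nodes of size $a$ by $C(\Omega/\Gamma)a^{K+4}t^2Ne^{-t/2}$.

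\emph{Step 1: a critical node is present at a lattice height.} The function $\lambda_A(h)$ is affine, with slope $g$ or $ga$. Among the integer multiples of the inverse slope, exactly one height $h_A$ has $\lambda_A(h_A)\in[t-1,t)$. By Proposition~\ref{merge}(b), a critical node is either a singleton or is created with lateness less than $2t-z^2\le0$. Hence $A\in\mathcal P(h_A)$.

\emph{Step 2: few heights are needed.} Inside a critical node all $x_v\le t+1$. By \eqref{key},
\begin{equation}\label{pi}
\Pi(A)\ge\exp\Big(\tfrac14\sum_vr_v-C_1at\Big).
\end{equation}
Discard the critical nodes with $\sum_vr_v>C_2at$, and those containing an asset with $|s_i-\beta_i|>C_2\sqrt{t/T}$. For $C_2$ large, their expected number is at most $CNe^{-t}$, by Propositions~\ref{count} and~\ref{signal}(a). Consider a remaining node.

For Average Linkage, $ga|s_A|^2=ga|\beta_A|^2+O(at\Omega)$, and $\beta_A$ depends only on $p_A$.

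For Ward, Proposition~\ref{merge} gives $|\psi_v-z^2|=|gw_v-\overline\lambda|\le2r_v$. Expanding $|\sum_{i\in A}n_i|^2$ along the tree,
\[
gy_A=g\sigma^2-g\alpha_A+\frac1a\sum_v(a_v+b_v)\psi_v=g\sigma^2+\frac{jz^2}a+O(t\Omega+at),
\]
where $j=\sum_v(a_v+b_v)$ is an integer between $0$ and $a^2$.

In both cases $(p_A,h_A)$ lies in a deterministic set of at most $Ca^{K+3}t\Omega$ pairs.

\emph{Step 3: leaving one cluster out.} Let $\mathcal A(p,h)$ be the family of regular $A\in\mathcal P(h)$ of size $a$ with $p_A=p$ and $\lambda_A(h)\ge t-1$. On $\cE_0$, two members $A,B$ have $gw(A,B)\le Cga\varepsilon^2\le1$. They also have $D(A,B)>h$. Proposition~\ref{merge}(a) gives $\psi(A,B)\le z^2-t+2$, and so
\begin{equation}\label{avoid}
Y(A,B)\le z-(t-3)/z .
\end{equation}
Let $n=\lceil C_3ate^{-t/2}N/\Gamma\rceil$. The families with at most $n$ members contain at most $Ca^{K+3}t\Omega n$ of the remaining critical nodes. This is within the required bound.

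To treat the larger families, fix a set $A$ and condition as in (R). This determines $\Pi(A)$, $h_A$ and the run on $A^c$. Suppose that $A$ belongs to $\mathcal A(p_A,h_A)$ with at least $n$ other members. By (F2), these other members form the corresponding family of the run on $A^c$, so the conditioning determines them too. They satisfy \eqref{avoid} among themselves, and the uniform direction of $n_A$ must satisfy \eqref{avoid} with each of them. We have $\bar\Phi(z-x/z)\ge e^{x/2}\bar\Phi(z)$ for $0\le x\le z^2$. By Proposition~\ref{slepian}, the conditional probability is at most
\[
\exp\big(-n\,e^{(t-6)/2}\,\Gamma/N\big)+N^{-L^5}\le e^{-C_3at/e^3}+N^{-L^5}.
\]
By \eqref{pi}, only the sets with $\Pi(A)\ge e^{-C_1at}$ matter. There are at most $N^a$ of them, and at most $NC^ae^{C_1at}$ in expectation. For $C_3$ large, their total contribution is at most $Ne^{-t}+1$.
\end{proof}

\subsection{From lateness to purity}

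\begin{prop}[Atoms are nearly pure]\label{atoms}
Let $\cM$ be the sum of $\mis(A)$ over the atoms. If $\theta\ge C$, then
\[
\E_\cE[\cM]\le C(\Omega/\Gamma)Ne^{-c\theta}+N^{3/4}.
\]
\end{prop}

\begin{proof}
Since $\theta\ge1$, we have $\varepsilon^2=o(\Delta)$. In particular $|s_i-s_j|^2\ge\Delta$ for assets of different blocks. For a small node $A$, let $V(A)$ consist of the merges inside $A$, together with the merge of $A$ with its sibling if that merge is small. Call $A$ \emph{mixed} if $\sum_{v\in V(A)}gw_v\ge c_0\theta a$, where $c_0$ is a small constant.

Every asset $i$ counted by $\cM$ lies in a mixed node. Indeed, the share of its block is $1$ in $\{i\}$ and at most $1/2$ in its atom. Let $A\cup B$, with $i\in A$, be its first ancestor in which this share is below $3/4$. If the share is at least $1/2$, then $A\cup B$ is mixed by (F4). Otherwise $b>a/2$, and the shares in $A$ and $B$ differ by at least $1/4$. Then $w(A,B)\ge c\Delta a$ by \eqref{beta}, so $A$ is mixed.

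Consider first the mixed nodes with $\sum_{V(A)}x_v\le c_1\theta a$. For $c_1$ small, \eqref{key} and (F2) give $\Pi^*(A)\ge e^{c_0\theta a/16}$. By Proposition~\ref{count}, their expected total size is at most $\sum_aaNC^ae^{-c_0\theta a/16}\le CNe^{-c\theta}$.

For the other mixed nodes, let $t=c_2\theta\ge1$, and put $e_S=(\lambda_S-t\sqrt{|S|})^+$ for each small node $S$. Then $x_v\le1+2t\sqrt{a_v}+e_{A_v}+e_{B_v}$. By (F3),
\[
c_1\theta a<\sum_{V(A)}x_v\le Cta+\sum_{V(A)}(e_{A_v}+e_{B_v}).
\]
For $c_2$ small and $\theta$ large, the last sum is at least $a$. This remains true if each $e_S$ is truncated at $L^5$. The maximal nodes of this kind are disjoint, so each merge lies in $V(A)$ for at most two of them. Their union therefore has size at most $2\sum_S\min(e_S,L^5)$. By Proposition~\ref{late}, the expectation of this sum is at most
\[
C\frac\Omega\Gamma N\sum_{a\le L^5}a^{K+5}\int_0^{L^5}\big(e^{-(t\sqrt a+x)/3}+e^{-z^2/6}\big)\,dx\le C\frac\Omega\Gamma Ne^{-t/3}+N^{2/3+o(1)}.\qedhere
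\]
\end{proof}

\section{Rates of convergence}\label{rates}

\subsection{Ward's method}

We first show that a nearly pure partition always offers a cheap merge.

\begin{prop}\label{cheap}
Let $\theta\ge1$ and assume $\cE_0$. Take a partition into $m>K$ clusters, and let $W=\sum_A\sum_{i\in A}|s_i-s_A|^2$. Then $\sum_A\mis(A)\le KW/\Delta$, a bound which also holds for $m=K$. Moreover, two of the clusters have sizes at most $CN/m$ and satisfy
\[
w(A,B)\le C\big(Wm^{-1-1/K}+\varepsilon^2N/m\big).
\]
\end{prop}

\begin{proof}
A set $A$ contains at least $\mis(A)\,a/K$ pairs from different blocks. The last identity in (F4) gives the first claim. If $A$ has plurality block $G_k$, then
\[
a|s_A-\beta^{(k)}|^2\le C\big(\Delta\,\mis(A)^2/a+\varepsilon^2a\big).
\]
Also $w(A,B)\le a|s_A-\beta^{(k)}|^2+b|s_B-\beta^{(k)}|^2$. For $m\le12K$, any two clusters with the same plurality block will do.

For $m>12K$, let $\mu=KW/(m\Delta)$. At least $m/(3K)$ clusters share a plurality block, have size at most $3N/m$, and have $\mis\le3\mu$. If two of them have size at least $\mu m^{1/K}$, the two bounds above give the result. Otherwise all but one are smaller than that. Their signals lie in a ball of radius $C\sqrt\Delta$ in $\mathbb R^K$, so two of them are within $C\sqrt\Delta\,m^{-1/K}$ of each other. This pair has $w\le C\mu m^{1/K}\Delta m^{-2/K}$.
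\end{proof}

\begin{thm}[Ward's method]\label{ward}
Under (H), with or without a market factor,
\[
c\,e^{-C\Delta\sqrt{T\log N}}-\frac1N\ \le\ \E[\err]\ \le\ C\,e^{-c\Delta\sqrt{T\log N}}+\frac C{(\log N)^{1/8}} .
\]
The upper bound is attained by stopping at $K$ clusters. In particular, $\E[\err]\to0$ if and only if $T\Delta^2\log N\to\infty$.
\end{thm}

\begin{proof}
We work on $\cE$. A merge of $A$ and $B$, with $a\le b$, has height $w+Q$, where $Q=\frac{ab}{a+b}|n_A-n_B|^2$. By (U1), every set has $y_B\ge\sigma^2-C\varepsilon\sqrt b$; this is trivial if $\varepsilon\sqrt b\ge1$. With (U1) for $y_A$ and (U3),
\begin{equation}\label{Q}
Q-y_A=\frac a{a+b}(y_B-y_A)-\frac{2ab}{a+b}\ip{n_A}{n_B}\ge-C\Big(\frac{\varepsilon a}{\sqrt b}+\varepsilon^2a\Big).
\end{equation}
Since $Q\ge0$, it follows that $Q\ge\sigma^2-C\varepsilon\sqrt a$.

A merge that is not small is \emph{lopsided} if $a<L^{9/4}$, and \emph{heavy} otherwise. In a lopsided merge $b\ge L^5/2$, so \eqref{Q} gives
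\begin{equation}\label{lop}
\lambda_A\ge z^2+g(Q-y_A)\ge z^2-CL^{3/4}\ge z^2/2 .
\end{equation}

\emph{Upper bound.} We may assume $\theta\ge C$. Let $W_m$ be the quantity $W$ of Proposition~\ref{cheap} when $m$ clusters remain. By (F4), each merge increases it by $w_v$.

The small merges contribute at most $C(\Delta\cM+\varepsilon^2N)$ in total, by (F4) applied to the atoms. The lopsided merges contribute at most $C\Delta\cM'$, where $\cM'$ is the sum of their sizes $a_v$. By \eqref{lop} and Proposition~\ref{late}, $\E_\cE[\cM']\le N^{3/4}$.

A heavy merge made when $m>K$ clusters remain is no higher than the linkage value of the pair in Proposition~\ref{cheap}. By (U1), that pair has $Q\le\sigma^2+C(\varepsilon\sqrt{N/m}+\varepsilon^2N/m)$. The terms $\sigma^2$ cancel, and
\[
W_{m-1}\le(1+Cm^{-1-1/K})\,W_m+C\big(\varepsilon\sqrt{N/m}+\varepsilon\sqrt{a_v}+\varepsilon^2N/m\big).
\]
The product of the factors $1+Cm^{-1-1/K}$ is bounded. There are at most $NL^{-9/4}$ heavy merges, at distinct values of $m$. With (F3), their additive terms sum to at most $CN(\varepsilon L^{-9/8}+\varepsilon^2L)$. Since $\Delta\ge\varepsilon/L$,
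\[
W_K/\Delta\le C\big(\cM+\cM'+NL^{-1/8}\big).
\]
So the same bound holds for $\sum\mis(A)$ over the last $K$ clusters. If this sum is less than $\kappa N$, each block is the plurality block of exactly one of them, and $N\err\le2\sum\mis(A)$. Otherwise we use $\err\le1$. Proposition~\ref{atoms}, with $\Gamma=\Omega$, completes the upper bound.

\emph{Lower bound, first step.} Fix a large constant $M$, and call an asset $i$ \emph{early} if $\lambda_{\{i\}}\le-M$. We claim that the expected number of early assets is at most $(\delta_M+o(1))N$, where $\delta_M\to0$ as $M\to\infty$. Let $B$ be the sibling of an early asset. By \eqref{lop}, their merge is small. There are three cases.
\begin{itemize}
\item $\lambda_B\ge z^2/100$, or $b=1$ and $\lambda_B\ge\sqrt M$. By Proposition~\ref{late}, this accounts for at most $(Ce^{-\sqrt M/3}+o(1))N$ assets in expectation.
\item $b\ge2$ and $\lambda_B<z^2/100$. Then $\psi\ge0.99z^2$ and $\iota\ge1/3$, so $Y(\{i\},B)\ge1.04z$ by \eqref{psi}. Since $B$ is one of at most $2N$ nodes of the run without $i$, this has probability $o(1)$.
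\item $b=1$ and $\lambda_B<\sqrt M$. Then \eqref{key} gives $r_v\ge M/4$ and $f_v\ge e^{M/16-C\sqrt M}$. By Proposition~\ref{count} with $a=2$, the expected number of such pairs is at most $CNe^{-M/16+C\sqrt M}$.
\end{itemize}
This proves the claim. It also holds for the run with any one asset deleted, with the same $z$ and $g$, since the proof used $N$ only as an upper bound on the number of assets.

\emph{Lower bound, second step.} Let $M'=C_4(M+\theta)$ with $C_4$ large. We may assume $M'\le z^2$, as the bound is otherwise trivial. Then $q=\Prob(Y\ge z+M'/z)\ge c\,e^{-CM'}\Omega/N$. For $i\in G_1$ and $j\in G_2$, let
\[
I_{ij}=\cE_0\cap\{|y_i-y_j|\le C/\sqrt{TL}\}\cap\{Y(\{i\},\{j\})\ge z+M'/z\}.
\]
By Proposition~\ref{signal}(c), $\Prob(I_{ij})\ge cq/\Omega$. By Proposition~\ref{signal}(b), the probability of $I_{ij}$ given everything but $Z_j$ is at most $Cq/\Omega$. The same holds with $Z_i$ in place of $Z_j$.

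On $I_{ij}$ we have $gw\le C(1+\theta)$ and $\psi\ge z^2+M'/2-1$, and the latenesses of $i$ and $j$ differ by at most $C$. By Proposition~\ref{merge}(a), both are at most $-M$ at the height $D(\{i\},\{j\})$. The first merge involving $i$ or $j$ occurs no higher. If it does not join $i$ to $j$, then by (F2) either $i$ is early in the run without $j$, or $j$ is early in the run without $i$. So the expected number of nodes $\{i,j\}$ with $i\in G_1$ and $j\in G_2$ is at least
\[
\frac q\Omega N^2\big(c-C\delta_M-o(1)\big)\ge cNe^{-C\theta}
\]
for $M$ large. Every node other than a singleton contains both or neither of the assets of such a pair. Hence $N\err$ is at least the number of these pairs, minus one.
\end{proof}

\subsection{Average Linkage}

Ward compares large clusters through $|s_A-s_B|$. Average Linkage compares them through
\begin{equation}\label{hub}
\ip{s_A}{s_B}=\tfrac12\big(|s_A|^2+|s_B|^2\big)-\tfrac12|s_A-s_B|^2 .
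\end{equation}
With a market factor, $|s_i|^2$ fluctuates by $T^{-1/2}$. One might hope that these fluctuations average out inside clusters. They do not, because the first merges sort the assets by $|s_i|^2$.

\begin{thm}[Average Linkage]\label{average}
Under (H), with a market factor,
\[
c\,e^{-CT\Delta^2}-o(1)\ \le\ \E[\err]\ \le\ C\,e^{-cT\Delta^2}+o(1).
\]
In particular, $\E[\err]\to0$ if and only if $T\Delta^2\to\infty$.
\end{thm}

\begin{proof}
We work on $\cE$. By (U3) for a merge that is not small, and by (U2) for disjoint sets of size at least $L^5$,
\begin{equation}\label{nonoise}
|\ip{n_A}{n_B}|\le C\varepsilon L^{-5/2}=o(T^{-1/2}).
\end{equation}

\emph{Upper bound.} We may assume $T\Delta^2\ge1$. Then $\theta\ge\sqrt L$, and $\E_\cE[\cM]=o(N)$ by Proposition~\ref{atoms}. By \eqref{hub} and Proposition~\ref{signal}(a),
\begin{equation}\label{ss}
\ip{s_i}{s_j}=\rho_{ij}+\tfrac12(\alpha_i+\alpha_j)+o(\Delta)\qquad(i\ne j).
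\end{equation}
Call a node \emph{biased} if $|\alpha_A|>\Delta/50$, and let $\mathcal B$ be the union of the biased nodes. The maximal ones are disjoint, so $|\mathcal B|\le(100/\Delta)\sum_i(|\alpha_i|-\Delta/100)^+$. Proposition~\ref{signal}(a) gives $\E|\mathcal B|\le CNe^{-cT\Delta^2}$.

Cut the dendrogram at $h=-\rho+\Delta/10$. Consider a merge of two unbiased nodes that is below the cut and is not small. By \eqref{nonoise} and \eqref{ss}, at least $4/5$ of the pairs in $A\times B$ lie within a block. So $A$ and $B$ have the same plurality block, and $\mis(A\cup B)=\mis(A)+\mis(B)$. If instead one side, say $A$, is biased, we use $\mis(A\cup B)\le a+\mis(B)$. By induction, every node $U$ below the cut that is a union of atoms has $\mis(U)$ at most $|U\cap\mathcal B|$ plus the sum of $\mis$ over its atoms. As $\mis$ is superadditive, the clusters contained in atoms cause no loss, and
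\[
\sum_{A\in\mathcal P(h)}\mis(A)\le\cM+|\mathcal B| .
\]

Call $A\in\mathcal P(h)$ \emph{clean} if it is unbiased and $\mis(A)\le\kappa a/100$. The union of the clean clusters with plurality block $G_k$ differs from $G_k$ by at most $C(\cM+|\mathcal B|)$ assets. By \eqref{ss}, two such clusters have $\ip{s_A}{s_B}\ge\rho-\Delta/25-o(\Delta)$. They also have $\ip{u_A}{u_B}<\rho-\Delta/10$, so $\ip{n_A}{n_B}\le-\Delta/20$. By averaging, the same holds for disjoint unions of them. By \eqref{nonoise}, they cannot be split into two groups of at least $L^5$ assets each. So the largest contains all but $3L^5$ assets of their union. Hence $N\err\le C(\cM+|\mathcal B|+L^5)$.

\emph{Lower bound, first step.} Passing to a subsequence, we may assume that $T\Delta^2$ is bounded. We claim that
\begin{equation}\label{sorted}
\sum_{A\ \rm atom}\ \sum_{i\in A}\big||s_i|^2-|s_A|^2\big|=o(NT^{-1/2})
\end{equation}
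after discarding atoms of expected total size $o(N)$.

Let $t=C\log L$ with $C$ large. By Proposition~\ref{late}, we can discard the atoms that contain a node of lateness at least $t$. The others satisfy \eqref{pi}. By Proposition~\ref{count}, we can also discard those with $\sum_vr_v>C_2at$. In a remaining atom $A$, the definition of lateness and \eqref{key} give, at each merge,
\[
g\frac{a_vb_v}{a_v+b_v}\big||s_{A_v}|^2-|s_{B_v}|^2\big|\le\overline{|\lambda|}+z^2\iota_v\le2r_v+z^2\iota_v .
\]
Also $(a_v+b_v)|s_{A_v\cup B_v}|^2=a_v|s_{A_v}|^2+b_v|s_{B_v}|^2-w_v$. Telescoping from each leaf up to $A$ bounds the inner sum in \eqref{sorted} by $(C/g)\sum_v(r_v+z^2\iota_v)$.

Let $j=z^{2/3}$, and recall that $z^2\iota_v^2\le4r_v$. If $a_v<j$, then $\iota_v$ is $0$ or at least $1/(3j)$, so $z^2\iota_v\le12jr_v$. The other merges number at most $a/j$ and have $z^2\iota_v\le2z\sqrt{r_v}$. By Cauchy--Schwarz, $\sum_v(r_v+z^2\iota_v)\le Catz^{2/3}=o(az)$. Since $g\asymp z\sqrt T$, this proves \eqref{sorted}.

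\emph{Lower bound, second step.} With probability at least $0.9$, $\sum_i|\alpha_i|\le CNT^{-1/2}$. Assume this. Let $U$ be a node that is not small and has $|U^c|\ge\kappa N/2$. Let $A\subset U$ be an atom and $B\subset U$ its sibling. When they merge, $B^c$ is a union of current clusters, so the greedy choice gives $\ip{u_A}{u_B}\ge\ip{u_{B^c}}{u_B}$. The noise terms on both sides are $o(T^{-1/2})$. On the left this is \eqref{nonoise}. On the right it is (U3), because $B^c$ is the root of the run on $B^c$. All signals lie in a set of squared diameter $C(\Delta+\varepsilon^2)$. So \eqref{hub} yields
\[
|s_A|^2\ge|s_{B^c}|^2-C\Delta-o(T^{-1/2})\ge\rho+\alpha_{B^c}-C\Delta-o(T^{-1/2})\ge\rho-C_5(\Delta+T^{-1/2}).
\]
By \eqref{sorted}, with probability $1-o(1)$, every such $U$ contains only $o(N)$ assets with $\alpha_i<-(C_5+1)(\Delta+T^{-1/2})$. By Proposition~\ref{signal}(d), with probability at least $0.9$, $G_1$ contains at least $cNe^{-CT\Delta^2}$ such assets. This bounds $|U\triangle G_1|$ from below. Every other node has $|U\triangle G_1|\ge\kappa N/2$.
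\end{proof}

\subsection{Single Linkage}\label{secsingle}

\begin{thm}[Single Linkage]\label{single}
Assume (H) and a market factor. If $T\Delta^2\le c\log N$, then $\E[\err]\ge\kappa-o(1)$. If $T\Delta^2\ge C\log N$, then $\err=0$ with probability $1-o(1)$.
\end{thm}

\begin{proof}
The second claim is the separability argument of \cite{marti}, since $|\hat\rho_{ij}-\rho_{ij}|\le C\varepsilon$ on $\cE$.

For the first, we may assume that $\rho$ converges. Put $p_i=\xi_i/\sqrt{2L}$ and $q_{ij}=Y(\{i\},\{j\})/\sqrt{2L}$. By \eqref{hub} and Proposition~\ref{signal}(d), uniformly in $i\ne j$,
\[
\ell_{ij}:=\frac{\hat\rho_{ij}-\rho}{\sigma^2\sqrt{2L/T}}=\tau p_i+\tau p_j+q_{ij}+O(\Delta/\varepsilon)+o_p(1).
\]
Let $\ell_*=\sqrt{1+\tau^2}$. This is the maximum of $\tau p+q$ on the unit disc, attained only at $(p_*,q_*)=(\tau,1)/\ell_*$. Fix $\eta=\tau p_*/10$, and call $j$ a \emph{hub} if $p_j\ge p_*-\eta$. With probability $1-o(1)$, the number $n$ of hubs is at least $N^{q_*^2}$.

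For fixed $i$, we have $p_i=o_p(1)$. The points $(p_j,q_{ij})$, $j\ne i$, are i.i.d., and their two coordinates are independent with tails $N^{-x^2+o(1)}$. Covering by small squares shows that this cloud converges in probability to the unit disc, in Hausdorff distance. Take $c$ in the statement small, so that $\Delta/\varepsilon$ is small in terms of $\eta$. Then, with probability $1-o(1)$, the nearest neighbour $j$ of $i$ is a hub and $\ell_{ij}\le\ell_*+\eta$. Call such an asset $i$ \emph{ordinary}.

Join two hubs if $q_{ij}>q_1:=q_*-\tau p_*/2$, and note that $0<q_1<q_*$. Joined hubs have $\ell_{ij}\ge\ell_*+\tau p_*/2-3\eta>\ell_*+\eta$. We show that this graph is connected. With probability $1-o(1)$, all the cosines between the $n_i$ are at most $C\varepsilon$. Condition on $\cF$. Fix a set $S$ of $k\le n/2$ hubs, and condition on noise directions for $S$ that satisfy this bound. Let $\pi=\bar\Phi(q_1\sqrt{2L}+3/z)=N^{-q_1^2+o(1)}$, where $\bar\Phi(z)=1/N$. By Proposition~\ref{slepian}, the probability that no edge leaves $S$ is at most
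\[
\big(e^{-k\pi}+N^{-L^5}\big)^{n/2}\le\exp\big(-\tfrac n4\min(k\pi,L)\big).
\]
Since $n\pi\ge N^c$, the sum over $S$ is at most $\sum_{k\ge1}n^ke^{-kn\pi/4}+2^ne^{-nL/4}=o(1)$.

The nodes of Single Linkage are the connected components of the graphs $\{\ell_{ij}\ge\ell\}$. So a node of size at least two that contains an ordinary asset contains all the hubs. Every other node has $o_p(N)$ assets. Let $U_1,U_2$ be the nodes closest to $G_1,G_2$. If one of them has $o_p(N)$ assets, we are done. Otherwise they intersect, so they are nested, say $U_1\subset U_2$. Each asset of $G_1$ then lies in $U_1\triangle G_1$ or in $U_2\triangle G_2$.
\end{proof}

\section{Discussion}

In this model, Ward's method, Average Linkage and Single Linkage need windows of order $\Delta^{-2}/\log N$, $\Delta^{-2}$ and $\Delta^{-2}\log N$. Theorem~\ref{ward} also covers two independent blocks with inner correlation $\rho$, the model behind the heat map in \cite{marti}. There $\Delta=\rho$, and for each small fixed error the isoquant lies at $T\asymp1/(\rho^2\log N)$ as $\rho\to0$, within the range (H).

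The results have limits, which suggest further work:
\begin{itemize}
\item They are asymptotic, and neither the constants nor the exponent in $T\ge(\log N)^{16}$ has been optimised. They rank the algorithms but do not give a numerical window for a given portfolio.
\item They concern the fraction of misplaced assets in the finest blocks. The simulations in \cite{marti} record exact recovery, for which we do not determine Ward's threshold.
\item The proofs use the rotation invariance (R). Spearman's coefficient and Student returns do not have it. Unequal inner correlations and a growing number of blocks are also left open.
\item When $\theta\to0$, Theorem~\ref{ward} gives an error bounded away from zero. We expect that Ward's method then does no better than chance, but have not proved it.
\end{itemize}

Finally, subtracting the market mode is known empirically to stabilise correlation clusters \cite{borghesi}. The proof of Theorem~\ref{average} identifies one way in which that mode harms Average Linkage. Theorem~\ref{ward} shows that Ward's method keeps the same rate when it is left in.

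\end{document}
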